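# ASYMPTOTICALLY MINIMAX CONTROL OF A CONTROLLABLE LINEAR OBJECT OF UNKNOWN ORDER WITH FADING TEST PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

One randomized strategy is constructed for all completely controllable linear difference equations with given numbers of inputs and outputs. The order, the coefficients, and the noise bound are unknown. The additive noise is any bounded sequence that does not react to the control. Quality is measured by the limiting peak of a norm of the output and control, or of a seminorm for which the object has no zeros on the unit circle. With probability 1 the strategy attains the minimax level of the best, possibly nonlinear, controller that knows the object. The excess at time $t$ is $O((\ln\ln t/t)^{1/4})$, and this order cannot be improved even on the class of scalar first-order objects. Randomization is indispensable: a deterministic strategy that stabilizes all scalar objects of the class has infinite asymptotic noise-to-output gain on each of them.

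## 1. INTRODUCTION

When the noise is only known to be bounded, a controller is naturally judged by the worst limiting amplitude of the regulated variable. For an object with known coefficients, the best linear controller was found in [2, 3]. Nonlinear controllers can be strictly better in problems of this type [4], and they are constructed from controlled invariant sets [5, 6]. The adaptive problem is to attain the same level without knowing the object.

In [1], which continues [7], a random test perturbation is added to the control and scaled by the size of the signals. It makes the coefficients identifiable under arbitrary bounded noise, even though it fades in time. The order is assumed known, and the coefficients must lie in a given compact set of controllable objects that satisfies a convexity condition. The feedback is also delayed, by one step less than the number of unknown coefficients, to keep it from reacting to the perturbation too early. The level attained is therefore that of a delayed controller, which can exceed the optimum by an arbitrarily large factor (Section 3).

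In [8–10] suboptimal adaptive controllers are built without randomization, by solving the inequalities that the data impose on the coefficients. These methods use prior information on the order and the coefficients, and they are compared with linear controllers. In [11] stabilization is achieved with very little prior information, but without optimality. In [12] fading excitation is used under probabilistic assumptions on the noise. In [13–15] the noise is arbitrary, but the criterion is a sum of costs, which does not exclude infinitely many large bursts. Minimax problems that include the learning transient are studied in [16] for a finite set of models and in [17] for a scalar object.

This paper addresses three questions raised by [1]. Can test perturbations give the exact optimum with no prior bounds at all? Are they necessary? How fast can the loop tune itself?

Theorem 1 answers the first question affirmatively for completely controllable objects and nonreacting bounded noise, under the usual restriction on zeros on the unit circle. Theorem 2 shows, for scalar objects, that no deterministic strategy comes within any finite factor of this result. Theorem 3 shows that the rate in Theorem 1 has the best possible order. To our knowledge, these results have not been obtained before.

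## 2. THE BASIC RESULT

Consider the control object

$$y_t+A_1y_{t-1}+\dots+A_ny_{t-n}=B_1u_{t-1}+\dots+B_nu_{t-n}+v_t,\qquad t=1,2,\dots,\tag{1}$$

with output $y_t\in\mathbb R^p$, control $u_t\in\mathbb R^m$, and noise $v_t\in\mathbb R^p$. The initial data $y_t,u_t$, $t\le0$, are arbitrary and are not observed. Let $\tau$ be the vector of all the coefficients, and put

$$A(\lambda)=I+A_1\lambda+\dots+A_n\lambda^n,\qquad B(\lambda)=B_1\lambda+\dots+B_n\lambda^n .$$

On sequences, $\lambda$ acts as the backward shift. The symbol $|\cdot|$ denotes the maximum norm of a vector and the induced norm of a matrix.

The noise is measured in a given norm $\|\cdot\|$, and the quality of control by a given seminorm $N(y,u)$. A *strategy* forms $u_t$ as a measurable function of $y_1,\dots,y_t$ and of its own random variables.

We impose the following conditions.

1. The matrix $[A(\lambda),B(\lambda)]$ has rank $p$ for every complex $\lambda$, and $[A_n,B_n]$ has rank $p$.
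2. For $|\lambda|=1$, the equation $A(\lambda)y=B(\lambda)u$ has no nonzero solution in the complexification of the subspace $\{N=0\}$.
3. The noise is a fixed bounded sequence.

Condition 1 is complete controllability of the standard observable realization of (1). For a scalar object it says that $A$ and $B$ are coprime and $n$ is the true order. For $n=1$ it describes all controllable systems with observed state. Condition 2 holds automatically if $N$ is a norm. For a scalar object with $N=|y|$, it says that $B$ has no roots on the unit circle. We call $\tau$ *admissible* if conditions 1 and 2 hold. Unstable and nonminimum-phase objects are allowed.

Define $J(\tau)$ as the infimum of the numbers $\gamma$ for which some strategy ensures

$$\sup_t(|y_t|+|u_t|)<\infty,\qquad \limsup_{t\to\infty}N(y_t,u_t)\le\gamma\tag{2}$$

with probability 1, for zero initial data and every fixed noise with $\sup_t\|v_t\|\le1$. This strategy may be nonlinear, time-varying, randomized, and designed for the given $\tau$ and noise bound. By scaling, the minimax level for the noise bound $C_v$ is $C_vJ(\tau)$.

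In terms of the state $x_t=(y_t,\dots,y_{t-n},u_{t-1},\dots,u_{t-n})$, Eq. (1) reads

$$x_{t+1}=Fx_t+Gu_t+Hv_{t+1}.$$

We write $N(x_t)=N(y_{t-1},u_{t-1})$. The next lemma adapts the construction of [5, 6] to definition (2).

**LEMMA 1.** *Let $\tau$ be admissible. Then $(F,G)$ is stabilizable, and there are a nonempty compact convex set $S=-S$ and a Borel map $\kappa:S\to\mathbb R^m$ such that*

$$Fx+G\kappa(x)+Hv\in S,\qquad N(x)\le J(\tau)\qquad(x\in S,\ \|v\|\le1).\tag{3}$$

*The admissible vectors of a given order form an open set, on which the sets $S$ can be chosen locally uniformly bounded. For $\tau'$ of the same order near $\tau$, we have $J(\tau')\le J(\tau)+C(\tau)|\tau'-\tau|$.*

Fix such a choice of $S$ and $\kappa$. Let $K$ be the optimal gain of the linear-quadratic problem for $(F,G)$ with identity weights. It is continuous in $\tau$, and $F+GK$ has spectral radius less than 1.

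We now describe the strategy. Stage $k\ge4$ consists of the instants $2^k\le t<2^{k+1}$. It either *fails* or produces a *model* $\tau_{k+1}$, which is an admissible vector with rational entries. The quantities that correspond to $\tau_k$ are denoted by $A^{(k)},B^{(k)},F_k,G_k,H_k,K_k,S_k,\kappa_k$. Put

$$\delta_k=(2^{-k}\ln k)^{1/4},\qquad \nu_k=3+\#\{\text{failed stages before stage }k\},\qquad \sigma_k=\nu_k\delta_k .$$

Note that $\nu_k\le k$. The strategy uses mutually independent random vectors $w_t$, uniform on $\{-1,1\}^m$, and $\chi_t^k$, uniform on $[-1,1]^p$.

*Test perturbation.* Put $R_0=1$ and $R_t=\max\{R_{t-1},|y_t|,|\bar u_t|\}$, where the feedback $\bar u_t$ is defined below. For $t<16$ let $u_t=\bar u_t=0$. In stage $k$ let

$$u_t=\bar u_t+\delta_kR_tw_t .\tag{4}$$

*Identification.* Let $I_k$ be the first half of stage $k$. For a signal $f$ define the correlations

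$$[f]_j=\frac1{2^{k-1}\delta_k}\sum_{s\in I_k}\frac{f_{s+j}w_s^{\mathsf T}}{R_s}.$$

At the end of the stage, check that

$$|[y]_j|\le(\ln\nu_k)^j,\qquad |[u]_j|\le(\ln\nu_k)^j,\qquad j=1,\dots,k.\tag{5}$$

If (5) holds, put $r=1/(4\ln\nu_k)$ and

$$Y(\lambda)=\sum_{j=1}^k[y]_j\lambda^j,\qquad U(\lambda)=I+\sum_{j=1}^k[u]_j\lambda^j,\qquad Q(\tau')=\|A'Y-B'U\|_r .\tag{6}$$

Here $A',B'$ correspond to an arbitrary coefficient vector $\tau'$, and $\|\sum P_j\lambda^j\|_r=\sum|P_j|r^j$.

Find the least order, not exceeding $k$, for which $\inf Q<\sqrt{\delta_k}$. In a fixed enumeration of the rational vectors of this order, take the first with $Q\le\inf Q+\delta_k$. If it is admissible, it is the model $\tau_{k+1}$. In all other cases the stage fails.

*Reference trajectories.* Each model $\tau_k$ is simulated for $2^k\le t\le2^{k+2}$, starting from $x_t^k=0$, $c_t^k=0$ at $t=2^k$. It is driven by its own residual, with a small random term added:

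$$e_t^k=A^{(k)}(\lambda)y_t-B^{(k)}(\lambda)u_t+\sigma_kR_{t-1}\chi_t^k,\tag{7}$$

$$u_t^k=c_t^k\,\kappa_k(x_t^k/c_t^k),\qquad x_{t+1}^k=F_kx_t^k+G_ku_t^k+H_ke_{t+1}^k,\qquad c_{t+1}^k=\max\{c_t^k,\|e_{t+1}^k\|\}.\tag{8}$$

We set $u_t^k=0$ if $c_t^k=0$. It is shown in the Appendix that $x_t^k\in c_t^kS_k$, so (8) is well defined.

*Feedback.* Suppose that $\tau_{k-1}$ and $\tau_k$ both exist and have the same order. In stage $k$, form the state $x_t$ for that order and put $\mu_t=2^{-k}t-1$,

$$(x_t^*,u_t^*)=(1-\mu_t)(x_t^{k-1},u_t^{k-1})+\mu_t(x_t^k,u_t^k),\qquad \bar u_t=u_t^*+K_k(x_t-x_t^*).\tag{9}$$

Otherwise let $\bar u_t=0$ throughout the stage.

The strategy is determined from $p$, $m$, $\|\cdot\|$, and $N$ alone.

**THEOREM 1.** *Let conditions 1–3 hold. For arbitrary initial data, with probability 1 the strategy (4)–(9) keeps $y_t$ and $u_t$ bounded and gives*

$$N(y_t,u_t)\le J(\tau)\max_{t/4<s\le t}\|v_s\|+O\!\left(\Big(\frac{\ln\ln t}{t}\Big)^{1/4}\right).\tag{10}$$

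*In particular,*

$$\limsup_{t\to\infty}N(y_t,u_t)\le J(\tau)\limsup_{t\to\infty}\|v_t\|.\tag{11}$$

*All sufficiently late stages produce models of the true order. The error of the current model and the test perturbation are also $O((\ln\ln t/t)^{1/4})$. The constants in these estimates are random and depend on the object, the initial data, and the noise.*

All proofs are collected in the Appendix. By Fubini's theorem, Theorem 1 also covers random bounded noise that is independent of the random variables of the strategy.

Scaling the perturbation and correlating the signals with it are ideas of [1, 7]. The new difficulty is that optimal feedback has no delay and may be discontinuous. It could amplify the perturbation and spoil the correlations. The random term in (7) prevents this. The perturbation enters the residual only through the model error, so its effect there is of order $\sigma_k\delta_k$, and noise of size $\sigma_k$ hides it from the nonlinear part of the controller. The counter $\nu_k$ raises this noise until (5) is satisfied. The gradual transition in (9) prevents bursts when the model changes.

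The theorem is asymptotic. It does not bound the transient or the cost of computing the sets $S_k$.

## 3. EXAMPLE

In this section and the next, $p=m=1$, $\|v\|=|v|$, and $N=|y|$.

For the object $y_t=\alpha y_{t-1}+bu_{t-1}+v_t$ with $b\ne0$, we have $J=1$. If both coefficients are unknown, the feedback of [1] is delayed by one step. Then $y_t$ contains the uncompensated sum $v_t+\alpha v_{t-1}$, and the guaranteed level is at least $1+|\alpha|$. Theorem 1 gives the level 1 for every $\alpha$.

Consider next the nonminimum-phase object

$$y_t=\alpha y_{t-1}+u_{t-1}-\beta u_{t-2}+v_t,\qquad|\beta|>1,\quad\alpha\ne\beta .$$

We show that $J=1+|\varphi|$, where $\varphi=\alpha\beta/(\beta-\alpha)$. A controller that knows the object recovers $v_t$ and can apply $u_t=\alpha^2v_t/(\beta-\alpha)$. This gives $y_t=v_t+\varphi v_{t-1}$.

Conversely, let the $v_t$ be independent symmetric signs, and put $h_t=y_t-v_t$. Along any bounded trajectory, summation of the equation with weights $\beta^{-i}$ gives

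$$\Big(1-\frac\alpha\beta\Big)\sum_{i\ge2}\beta^{-i}h_{t+i}=\frac{\alpha h_{t+1}}{\beta^2}-\frac{u_t}\beta+\alpha\sum_{i\ge2}\beta^{-i}v_{t+i-1}.$$

The first two terms on the right are determined at time $t$. Infinitely often, any prescribed number of initial terms of the last series agree in sign with their sum. Hence $\limsup|h_t|\ge|\varphi|$. Since $v_t$ is independent of the past, $\limsup|y_t|\ge1+|\varphi|$.

The same strategy attains both levels without being told which of the two equations holds.

## 4. NECESSITY OF RANDOMIZATION AND THE BEST RATE OF TUNING

Call a strategy *universally stabilizing* if it keeps $y_t,u_t$ bounded with probability 1 for every admissible scalar object, zero initial data, and every fixed bounded noise.

**THEOREM 2.** *Fix a universally stabilizing strategy and a number $M>0$.*

*(a) If the strategy is deterministic, then for every admissible scalar object with zero initial data there is a fixed bounded noise such that*

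$$\limsup_{t\to\infty}|y_t|>M\limsup_{t\to\infty}|v_t|.\tag{12}$$

*For an object of order $n$, it is enough that the strategy stabilize the admissible objects of order $n+1$.*

*(b) If the strategy is deterministic, then there are an admissible object with $J=1$, initial data, and a fixed noise such that $\limsup|y_t|>M\sup_t|v_t|$.*

*(c) Let the strategy be randomized, and let $d\ge1$. For every admissible scalar object with zero initial data, (12) holds with probability 1 for some almost surely bounded noise formed from independent random signs and from outputs at least $d$ steps old.*

Thus, among universally stabilizing strategies, a randomized one has the optimal asymptotic gain on every admissible object, and a deterministic one has finite gain on none. Part (c) shows that condition 3 cannot be relaxed to allow the noise to react, even after a long delay.

Nor can controllability be replaced by stabilizability. Put $\xi_t=y_t-u_{t-1}$ and consider the two objects $\xi_t=v_t$ and $\xi_t-\xi_{t-1}/2=v_t$. Both have $J=1$, and they are indistinguishable for a given sequence $\xi$. Suppose a strategy satisfies (11) for the second object. If $\xi_t=1$ eventually, then $u_t\le-1/4$ eventually, with probability 1. We can therefore choose $t_1<t_2<\dots$ successively, with $\xi_{t_i}=-1$ and $\xi_t=1$ otherwise, so that $\mathbf P\{u_{t_i-1}>-1/4\}\le2^{-i}$. Then $\limsup|y_t|\ge5/4$, which violates (11) for the first object.

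Finally, the remainder in (10) cannot be reduced even when much more is known.

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. For every strategy there are $\theta\in[0,1/99]$ and a fixed noise with $|v_t|\le1$ such that the object*

$$y_t=\theta y_{t-1}+u_{t-1}+v_t,\qquad y_0=u_0=0,$$

*for which $J=1$, satisfies with positive probability*

$$|y_t|>1+c\Big(\frac{\ln\ln t}{t}\Big)^{1/4}\quad\text{for infinitely many }t.$$

The exponent reflects a balance between the amplitude $\delta$ of the perturbation and the estimation error $1/(\delta\sqrt t)$. A similar balance occurs in learning in games [18]. The iterated logarithm arises, as in sequential testing [19], because only finitely many errors are permitted.

## APPENDIX

We repeatedly use the conditional Borel–Cantelli lemma: almost surely, infinitely many of a sequence of adapted events occur if and only if the sum of their conditional probabilities diverges.

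**Proof of Lemma 1.** Condition 1 says that $[A(\lambda),B(\lambda)]$ and $\lambda^n[A(1/\lambda),B(1/\lambda)]$ have full row rank for $|\lambda|\le1$. Thus conditions 1 and 2 are full-rank conditions on compact sets, and they are open.

By condition 1 there are polynomial matrices with $AP_1-BP_2=I$. Initial data act in (1) as a finitely supported noise $g$, and the control $u=P_2g$ then produces $y=P_1g$. Every state can therefore be brought to zero. Hence $(F,G)$ is stabilizable and $J=J(\tau)<\infty$.

Let $\Pi$ be the orthogonal projector with kernel $\{N=0\}$. By condition 2, the matrix $W(\lambda)$ with block rows $[A(\lambda),-B(\lambda)]$ and $\Pi$ has full column rank for $|\lambda|=1$. Its left inverse $(W^*W)^{-1}W^*$ is smooth on the circle. Its Fourier coefficients are thus absolutely summable, locally uniformly in $\tau$. Convolving with them, we obtain for every bounded trajectory

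$$\limsup|x_t|\le L\,\big(\limsup\|v_t\|+\limsup N(x_t)\big),\tag{A.1}$$

where $L$ is locally bounded in $\tau$.

Put $M=L(J+2)+1$. Let $V_1\subset V_2\subset\dots$ be nonempty finite symmetric subsets of $\{\|v\|\le1\}$ whose union is dense in this ball. Define

$$X_q^0=\{x:|x|\le M,\ N(x)\le J+1/q\},$$

$$X_q^{i+1}=\{x\in X_q^0:\ Fx+Gu+HV_q\subset X_q^i\text{ for some }u\}.$$

Since $u$ is a component of the next state, only $|u|\le M$ can occur here. These sets are compact, convex, symmetric, and decreasing in both indices.

Suppose that $X_q^l$ is empty, and let the $v_t$ be independent and uniform on $V_q$. From a state in $X_q^0\setminus X_q^{i+1}$, whatever the control, some noise value leads outside $X_q^i$. Hence, given the past, one of $x_t,\dots,x_{t+l}$ lies outside $X_q^0$ with probability at least $(\#V_q)^{-l}$. Under any strategy the state is then almost surely outside $X_q^0$ infinitely often. But a strategy satisfying (2) with $\gamma<J+1/q$ eventually keeps it inside, by Fubini's theorem and (A.1). So all the sets $X_q^i$ are nonempty.

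Let $S$ be their intersection. For $x\in S$, the sets $\{u:Fx+Gu+HV_q\subset X_q^i\}$ are nonempty, compact, convex, and decreasing. Let $\kappa(x)$ be the point of least Euclidean norm in their intersection. This is a Borel function, and (3) follows by density.

Now let the object be $\tau'$, close to $\tau$. A controller that knows $\tau'$ recovers the noise. It can simulate $\hat x_{t+1}=F\hat x_t+G\kappa(\hat x_t)+Hv_{t+1}$ in $S$ and apply $u_t=\kappa(\hat x_t)+K(x_t-\hat x_t)$. Then

$$x_{t+1}-\hat x_{t+1}=(F'+G'K)(x_t-\hat x_t)+O(|\tau'-\tau|).$$

For $\tau'$ near $\tau$, the matrices $F'+G'K$ are uniform contractions in one norm. This gives $J(\tau')\le J(\tau)+C(\tau)|\tau'-\tau|$. In particular $J$, and hence $M$, is locally bounded. ∎

**The reference trajectories.** Let $x\in cS$, $c>0$, $u=c\kappa(x/c)$, and $g=(Fx+Gu)/c$. By (3) and symmetry, $\pm g+Hv\in S$ for $\|v\|\le1$. By convexity, $ag+Hv\in S$ for $|a|\le1$. Consequently $Fx+Gu+He\in\max\{c,\|e\|\}S$ for every $e$. Taking $a=0$ gives the same conclusion when $c=0$, $x=0$, $u=0$.

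Let $y_t^k$ be the first block of $x_t^k$. By induction,

$$x_t^k\in c_t^kS_k,\qquad F_kx_t^k+G_ku_t^k\in c_t^kS_k,\qquad N(y_t^k,u_t^k)\le J(\tau_k)c_t^k .\tag{A.2}$$

Until the end of the proof of Theorem 1, conditions 1–3 are assumed. The letters $C,C_0,C_1$ denote nonrandom constants that may depend on the object and the noise bound, but not on $k,j,t$. The value of $C$ may change between occurrences.

Let $\mathcal F_s$ be generated by the $w_t$ with $t<s$ and the $\chi_t^k$ with $t\le s$. Then $y_s,\bar u_s,R_s$ are $\mathcal F_s$-measurable, and $w_s$ is independent of $\mathcal F_s$. Also $|y_t|\le R_s$ and $|u_t|\le2R_s$ for $1\le t\le s$.

**LEMMA 2.** *With probability 1, every sufficiently late stage $k$ in which (5) holds produces a model of order $n$, and $|\tau_{k+1}-\tau|\le C_0\sigma_{k+1}$.*

**Proof.** Consider $[v]_j$ for $1\le j\le k$, $[y]_j$ for $-n\le j\le0$, $[u]_j$ for $-n\le j<0$, and

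$$[u]_0-I=[\bar u]_0+2^{1-k}\sum_{s\in I_k}(w_sw_s^{\mathsf T}-I).$$

Each of these matrices is $(2^{k-1}\delta_k)^{-1}$ times a sum of $2^{k-1}$ martingale differences bounded by $C$. For $[v]_j$ this uses condition 3. By the Azuma–Hoeffding inequality, outside an event of probability $Ck^{-2}e^{-|j|}$ its norm is at most

$$C\delta_k^{-1}\sqrt{2^{-k}(\ln k+|j|)}\le C\sqrt{1+|j|}\;\delta_k .$$

Almost surely all these bounds hold for large $k$. Consider such a $k$ for which (5) holds.

Put $A_0=I$, and $A_j=B_j=0$ for $j>n$. Equation (1) implies $\sum_iA_i[y]_{j-i}-\sum_iB_i[u]_{j-i}=[v]_j$. For $1\le j\le k$, the coefficient of $\lambda^j$ in $AY-BU$ is therefore

$$[v]_j-\sum_{i\ge j}A_i[y]_{j-i}+\sum_{i>j}B_i[u]_{j-i}+B_j([u]_0-I).$$

The constant coefficient is zero. By (5), the powers above $k$ contribute at most $C4^{-k}$ to $Q(\tau)$. Since $r\le1/4$, we obtain

$$Q(\tau)\le C\delta_k.\tag{A.3}$$

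Let $\tau'$ have order at most $n$, and pad it with zeros to order $n$. Put

$$P=(A'-A)\,\mathrm{adj}(A)\,B-\det(A)\,(B'-B).$$

This polynomial has degree at most $D=n(p+1)$ and is linear in $\tau'-\tau$.

The linear map so defined is injective. Indeed, $P=0$ implies $[A'-A,B'-B]=Z[A,B]$, where $Z=(A'-A)A^{-1}$. The identity $AP_1-BP_2=I$ shows that $Z$ is a polynomial. Since $[A_n,B_n]$ has full row rank, comparison of degrees shows that $Z$ is constant. Finally, $Z(0)=0$. It follows that $|\tau'-\tau|\le Cr^{-D}\|P\|_r$.

The norm $\|\cdot\|_r$ is submultiplicative, and $\|U-I\|_r\le1/3$ by (5). Hence $\|P\|_r\le\frac32\|PU\|_r$. Moreover,

$$PU=\det(A)\,(A'Y-B'U)-A'\,\mathrm{adj}(A)\,(AY-BU).$$

Together with (A.3), this gives

$$|\tau'-\tau|\le Cr^{-D}\big(Q(\tau')+(1+|\tau'-\tau|)\delta_k\big).$$

Since $r^{-1}\le4\ln k$, we have $r^{-D}\sqrt{\delta_k}\to0$. Thus for large $k$,

$$|\tau'-\tau|\le Cr^{-D}\big(Q(\tau')+\delta_k\big).\tag{A.4}$$

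For orders below $n$ the left side is bounded away from zero, so these orders are rejected. The order $n$ is accepted by (A.3). The selected vector has $Q\le C\delta_k$, so its error is at most $C(\ln\nu_k)^D\delta_k\le C\nu_k\delta_k$. This tends to zero, and hence the vector is admissible. Then $\nu_{k+1}=\nu_k$, and $\delta_k\le2\delta_{k+1}$ completes the proof. ∎

**LEMMA 3.** *With probability 1, only finitely many stages fail.*

**Proof.** Call stage $k$ *regular* if each existing model $\tau_i$, $i\in\{k-1,k\}$, has order $n$ and satisfies $|\tau_i-\tau|\le C_0\sigma_i$. This event belongs to $\mathcal F_{2^k}$. By Lemma 2, almost surely all late stages are regular.

Consider a regular stage with $k$ above a nonrandom threshold. Since $\sigma_i\le i\delta_i\to0$, the sets $S_i$ and the gains $K_i$ are bounded by $C$. For every outcome of the randomization, (1), (7), and (A.2) give

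$$|e_t^i-v_t|\le C\sigma_iR_{t-1},\qquad c_t^i\le\max_{2^i<s\le t}\|v_s\|+C\sigma_iR_{t-1},\qquad|x_t^i|+|u_t^i|\le Cc_t^i,\tag{A.5}$$

where an empty maximum is zero. Hence $R_t\le CR_{t-1}$ within the stage. For $f=y$ or $f=u$, it follows that

$$|f_{s+j}|\le C^jR_s\qquad(s\in I_k,\ 1\le j\le k).\tag{A.6}$$

We claim also that

$$\big|\mathbf E(f_{s+j}w_s^{\mathsf T}\mid\mathcal F_s)\big|\le C^j\delta_kR_s .\tag{A.7}$$

Fix the past $\mathcal F_s$ and a sign vector $w$. Compare two continuations, one with $w_s=w$ and one with $w_s=-w$, using the same later $w_t$. Let $d_t$ be the largest difference between their values of $y,u,R$ up to time $t$. Then $d_s=2\delta_kR_s$. If the feedback is zero in this stage, $d_t\le Cd_{t-1}$ throughout.

Suppose instead that (9) is in use and that the residuals (7) of the two continuations agree before time $t$. In each continuation, $(e_t^{k-1},e_t^k)$ is conditionally uniform on a product of two cubes. The center of the $i$th cube is

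$$v_t+(A^{(i)}-A)(\lambda)y_t-(B^{(i)}-B)(\lambda)u_t ,$$

which involves outputs and controls only up to time $t-1$. So the centers in the two continuations differ by at most $C\sigma_id_{t-1}$. The half-widths are at least $\sigma_iR_s$ and differ by at most $\sigma_id_{t-1}$. The total variation distance between the two laws is therefore at most $Cd_{t-1}/R_s$.

Couple the residuals so that they disagree with at most this probability. If they agree, the reference trajectories still coincide at time $t$. Then (1), (4), and (9) give $d_t\le Cd_{t-1}$.

By induction, $d_{s+j}\le C^j\delta_kR_s$ outside an event of probability at most $C^j\delta_k$. On that event we use (A.6). Thus the conditional means of $f_{s+j}$ given $w_s=w$ and $w_s=-w$ differ by at most $C^j\delta_kR_s$. Multiplying by $w^{\mathsf T}$ and averaging over $w$ proves (A.7).

Now put

$$Z_s=R_s^{-1}\big(f_{s+j}w_s^{\mathsf T}-\mathbf E(f_{s+j}w_s^{\mathsf T}\mid\mathcal F_s)\big).$$

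These matrices are bounded by $C^j$, and $Z_s$ is $\mathcal F_{s+j+1}$-measurable. Conditionally on $\mathcal F_{2^k}$ they are centered, and they are uncorrelated when their indices differ by more than $j$. Each entry of $(2^{k-1}\delta_k)^{-1}\sum_{s\in I_k}Z_s$ therefore has conditional variance at most $C^{2j}(2j+1)/(2^{k-1}\delta_k^2)$.

By Chebyshev's inequality and (A.7), in a regular stage the bounds

$$|[y]_j|\le C_1^j,\qquad|[u]_j|\le C_1^j,\qquad j=1,\dots,k,$$

hold with conditional probability at least $1-Ck^22^{-k/2}$. Almost surely they hold for all large $k$.

If infinitely many stages failed, we would eventually have $\ln\nu_k\ge C_1$. Then (5) would hold in all late stages, and by Lemma 2 none of them would fail. This is a contradiction. ∎

**Proof of Theorem 1.** Fix an outcome for which Lemmas 2 and 3 hold. The constants in $O(\cdot)$ may now depend on this outcome. The counter $\nu_k$ is eventually constant. Hence all late models exist, have order $n$, and satisfy $|\tau_k-\tau|=O(\delta_k)$, and also $\sigma_k=O(\delta_k)$.

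Let $t$ belong to a late stage $k=k(t)$. By (8) and (A.5), for $i=k-1,k$,

$$x_{t+1}^i=Fx_t^i+Gu_t^i+Hv_{t+1}+O(\delta_kR_t).$$

The same relation holds for $(x_t^*,u_t^*)$. Indeed, the change of the weight $\mu_t$ contributes $2^{-k}(x_{t+1}^k-x_{t+1}^{k-1})=O(\delta_kR_t)$. This includes the last step of the stage, because the value $\mu=1$ in stage $k$ gives the same reference as $\mu=0$ in stage $k+1$. For $\tilde x_t=x_t-x_t^*$ we obtain

$$\tilde x_{t+1}=(F+GK_k)\tilde x_t+O(\delta_kR_t).$$

Since $K_k\to K$, the matrices $F+GK_k$ are eventually uniform contractions in one norm. The sequence $R_t$ is nondecreasing, and $\delta_{k(s)}\le(2t/s)^{1/4}\delta_{k(t)}$ for $s\le t$. Therefore

$$\tilde x_t=O(\delta_kR_{t-1}).\tag{A.8}$$

By (9), (A.5), and (A.8), $\max\{|y_t|,|\bar u_t|\}\le C+O(\delta_kR_{t-1})$. Hence $R_t\le\max\{R_{t-1},C+R_{t-1}/2\}$ for large $t$. So $R_t$, $y_t$, and $u_t$ are bounded, and the test perturbation is $O(\delta_k)$.

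It follows that $(y_t,u_t)$ differs by $O(\delta_k)$ from a convex combination of the pairs $(y_t^i,u_t^i)$, $i=k-1,k$. By (A.2), (A.5), and Lemma 1,

$$N(y_t,u_t)\le\max_{i=k-1,k}J(\tau_i)c_t^i+O(\delta_k)\le J(\tau)\max_{2^{k-1}<s\le t}\|v_s\|+O(\delta_k).$$

Since $2^{k-1}>t/4$ and $\delta_k=O((\ln\ln t/t)^{1/4})$, this proves (10). ∎

**Proof of Theorem 2.** We add to the object an unstable mode that is almost cancelled. For $\varepsilon>0$ and $d\ge1$, put

$$A^\varepsilon=(1-2\lambda)A-\varepsilon\lambda^d,\qquad B^\varepsilon=(1-2\lambda)B .$$

We have $A^\varepsilon(1/2)\ne0$. At the other roots of $B^\varepsilon$, the polynomial $(1-2\lambda)A$ does not vanish. Hence the new object is admissible for all small $\varepsilon$. For $d=1$ its order is $n+1$.

Apply the strategy to the new object, with zero initial data and with independent symmetric signs $\xi_t$ as the noise. Almost surely the trajectory is bounded. It is also the trajectory of the original object under the same strategy and the bounded noise $v_t=A(\lambda)y_t-B(\lambda)u_t$. This noise satisfies

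$$v_t=2v_{t-1}+\varepsilon y_{t-d}+\xi_t,\qquad v_0=0.$$

By boundedness,

$$v_t+\sum_{i\ge1}2^{-i}\xi_{t+i}=-\varepsilon\sum_{i\ge1}2^{-i}y_{t+i-d}.\tag{A.9}$$

Put $\bar y=\limsup|y_t|$. For every $l$, almost surely there are infinitely many $t$ at which $\xi_{t+1},\dots,\xi_{t+l}$ all have the sign of $v_t$, where zero counts as positive. Then (A.9) gives $\varepsilon\bar y\ge1-2^{1-l}$. Hence $\varepsilon\bar y\ge1$. Using (A.9) again,

$$\limsup|v_t|\le1+\varepsilon\bar y\le2\varepsilon\bar y .$$

For $\varepsilon<1/(2M)$ this proves (c). If the strategy is deterministic, take $d=1$ and fix one suitable realization of $\xi$. Then $v$ is a fixed sequence, which proves (a).

To prove (b), apply (a) with $2M$ in place of $M$ to the object $y_t=u_{t-1}+v_t$. Choose $l\ge1$ with $|v_t|\le\bar y/(2M)$ for $t>l$, and $\eta\in(0,1)$ with $\eta\sup_{t\ge1}|y_t|<\bar y/(2M)$. The same observed trajectory is produced by the admissible object

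$$y_t=\eta y_{t-l}+u_{t-1}+v_t',$$

which has $J=1$. Its initial data are $u_0=0$ and $y_{t-l}=v_t/\eta$ for $1\le t\le l$. Its noise is $v_t'=0$ for $t\le l$ and $v_t'=v_t-\eta y_{t-l}$ for $t>l$. Thus $\sup|v_t'|<\bar y/M$. ∎

**Proof of Theorem 3.** We choose $\theta$ and the noise at random, independently of the collection $\omega$ of random variables of the strategy. In this proof $C$ denotes absolute constants.

*Construction.* Put $\Delta_k=100^{-k}$. Choose integers $1=T_0<T_1<\dots$ with $T_k\sim c_0\Delta_k^{-4}\ln k$, where $c_0>0$ is a small absolute constant fixed below. Block $k$ consists of the instants $T_{k-1}\le t<T_k$. Let $\beta_1,\beta_2,\dots$ be independent and uniform on $\{0,1\}$, and put

$$\theta=\sum_{j\ge1}\beta_j\Delta_j,\qquad\theta_k=\sum_{j<k}\beta_j\Delta_j .$$

Let the $\zeta_t$ be independent of each other and of $\beta$, with density $f(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Put $\xi_0=0$. In block $k$ put

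$$\xi_t=\begin{cases}\pm(1-3\Delta_k)+\Delta_k\zeta_t,&t=T_{k-1},\\(1-2\Delta_k)\zeta_t,&t>T_{k-1},\end{cases}\qquad v_t=\xi_t-(\theta-\theta_k)\xi_{t-1},$$

with independent symmetric signs. Since $|\xi_t|\le1-2\Delta_k$ and $0\le\theta-\theta_k\le2\Delta_k$, we have $|v_t|\le1$.

The output is $y_t=h_t+\xi_t$, where $h_0=0$ and, in block $k$,

$$h_t=\theta_ky_{t-1}+u_{t-1}+(\theta-\theta_k)h_{t-1}.\tag{A.10}$$

Thus $h_t$ is determined by $\omega$, $\beta$, and the earlier outputs.

Call an instant $t$ of block $k$ an *excess* if $|y_t|>1+\Delta_k$. In all late blocks, $\Delta_k\ge c(\ln\ln t/t)^{1/4}$ with $c>0$ depending only on $c_0$. By Fubini's theorem, it suffices to show that infinitely many excesses occur with positive probability. Assume, to the contrary, that their number is almost surely finite.

*The strategy can probe only weakly.* In block $k$ put $g_t=\max\{|h_t|-5\Delta_k,0\}$. Given $\omega$, $\beta$, and the earlier outputs, an excess at $t$ has probability at least $C^{-1}\min\{g_t,1\}^3$. At the first instant of a block, it has probability at least $1/2$ whenever $g_t>0$.

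Hence $\sum g_t^3<\infty$ almost surely. It follows that $h_t\to0$. By Hölder's inequality, for large $k$,

$$\sum_{t<T_k}h_t^2\le50\sum_{j\le k}T_j\Delta_j^2+O(T_k^{1/3})\le60\,T_k\Delta_k^2 .\tag{A.11}$$

*The digit $\beta_k$ remains uncertain until time $T_k$.* Let $\theta'$ be obtained by changing $\beta_k$. Let $h_t'$ be computed from (A.10) with the changed digit and the same outputs and controls. In a block $j\le k$,

$$h_t'-h_t=(\theta'-\theta)h_{t-1}+(\theta'-\theta_j)(h_{t-1}'-h_{t-1}).$$

Therefore $|h_t'-h_t|\le\Delta_k\bar h_t$ for $t<T_k$, where $\bar h_t=\sum_{i=1}^{t}2^{1-i}|h_{t-i}|$. We have $\bar h_t\to0$ and $\sum_{t<T_k}\bar h_t^2\le4\sum_{t<T_k}h_t^2$.

Let $s_t$ be $h_t'-h_t$ divided by the coefficient of $\zeta_t$ in $\xi_t$. The first instants of the blocks contribute at most $\sum_{j\le k}100^{j-k}\bar h_{T_{j-1}}$ to $\sum_{t<T_k}|s_t|$, and this tends to zero. At the other instants, $|s_t|\le2\Delta_k\bar h_t$. By (A.11), almost surely

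$$\sum_{t<T_k}s_t^2\le1000\,c_0\ln k\ \text{ for large }k,\qquad\sum_{t<T_k}|s_t|^3\to0.\tag{A.12}$$

Let $L_k$ be the likelihood ratio of the changed digit to the true one, given $\omega$ and the other digits, based on the outputs before $T_k$. Then $\mathbf EL_k\le1$. At the first instant of a block, the two components of the law of $\xi_t$ have disjoint supports. Hence

$$L_k\ge\prod_{t<T_k}\frac{f(\zeta_t-s_t)}{f(\zeta_t)}.$$

For $|s|\le1/2$, put $f_s(z)=f(z-s)$ and $D_s=\{|z|<1-2|s|\}$. The complement of $D_s$ has mass at most $C|s|^3$ under both $f$ and $f_s$. On $D_s$ we have $f_s(z)\ge C^{-1}(1-|z|)^2$ and $|f(z)-f_s(z)|\le C|s|(1-|z|)$. Consequently,

$$\int_{D_s}\frac{f^2}{f_s}=\int_{D_s}\frac{(f-f_s)^2}{f_s}+2\int_{D_s}f-\int_{D_s}f_s\le1+C_2s^2\tag{A.13}$$

with an absolute constant $C_2$. Set $c_0=1/(2000C_2)$.

Fix $\varepsilon\in(0,1/8)$. Replace $s_t$ by zero from the first instant at which the running sum of $s_t^2$ would exceed $1000c_0\ln k$, or that of $|s_t|^3$ would exceed $\varepsilon$. The new sequence $\hat s_t$ is predictable. By (A.12), it coincides with $s_t$ for all $t<T_k$ with probability tending to 1.

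The probability that some $\zeta_t$ lies outside $D_{\hat s_t}$ is at most $C\varepsilon$. By (A.13), the partial products of

$$\mathbf 1\{\zeta_t\in D_{\hat s_t}\}\,\frac{f(\zeta_t)}{f(\zeta_t-\hat s_t)}\,e^{-C_2\hat s_t^2}$$

form a supermartingale. Since $\exp(C_2\sum\hat s_t^2)\le\sqrt k$, Markov's inequality gives $\mathbf P\{L_k<1/k\}\le o(1)+C\varepsilon+k^{-1/2}$. Also $\mathbf P\{L_k>k\}\le1/k$. As $\varepsilon$ is arbitrary,

$$\mathbf P\{1/k\le L_k\le k\}\to1.\tag{A.14}$$

*The uncertainty causes excesses.* The instant $T_k$ opens block $k+1$. There (A.10) gives, almost surely,

$$|h_{T_k}'-h_{T_k}|=\Delta_k\big(|y_{T_k-1}|+o(1)\big)=\Delta_k\big(|\zeta_{T_k-1}|+o(1)\big).$$

Let $\mathcal Y_k$ be generated by $\omega$ and the outputs before $T_k$. Let $\mathcal H_k$ be generated by $\mathcal Y_k$ and the digits other than $\beta_k$. Denote by $\Omega_k\in\mathcal H_k$ the event that both of the following hold:

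- each value of $\beta_k$ has conditional probability at least $1/(k+1)$ given $\mathcal H_k$;
- the two corresponding values of $h_{T_k}$ differ by at least $\Delta_k/3$.

By (A.14) and the last formula,

$$\liminf_{k\to\infty}\mathbf P(\Omega_k)\ge\mathbf P\{|\zeta_1|>1/2\}>0.\tag{A.15}$$

On $\Omega_k$, one of the two values of $|h_{T_k}|$ is at least $\Delta_k/6>5\Delta_{k+1}$. For that value of the digit, an excess at $T_k$ has probability at least $1/2$. Conditioning first on $\mathcal H_k$, we obtain

$$\mathbf P\{\text{excess at }T_k\mid\mathcal Y_k\}\ge\frac{\mathbf P(\Omega_k\mid\mathcal Y_k)}{2(k+1)}.$$

By our assumption and the conditional Borel–Cantelli lemma, the left sides have a finite sum almost surely. The uniformly bounded variables

$$\frac1{\ln l}\sum_{k\le l}\frac{\mathbf P(\Omega_k\mid\mathcal Y_k)}{k+1},\qquad l\ge2,$$

therefore tend to zero almost surely, and so do their expectations. This contradicts (A.15). ∎

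## LITERATURE CITED

1. O. N. Granichin, "Procedure of stochastic approximation with disturbances at the input," Autom. Remote Control, **53**, No. 2 (1992).
2. A. E. Barabanov and O. N. Granichin, "Optimal controller for a linear plant with bounded noise," Autom. Remote Control, **45**, No. 5 (1984).
3. M. A. Dahleh and J. B. Pearson, "$\ell^1$-optimal feedback controllers for MIMO discrete-time systems," IEEE Trans. Autom. Control, **32**, No. 4 (1987).
4. A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," IEEE Trans. Autom. Control, **40**, No. 4 (1995).
5. D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," IEEE Trans. Autom. Control, **17**, No. 5 (1972).
6. J. S. Shamma, "Optimization of the $\ell^\infty$-induced norm under full state feedback," IEEE Trans. Autom. Control, **41**, No. 4 (1996).
7. O. N. Granichin and V. N. Fomin, "Adaptive control using test signals in the feedback channel," Autom. Remote Control, **47**, No. 2 (1986).
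8. V. N. Fomin, A. L. Fradkov, and V. A. Yakubovich, Adaptive Control of Dynamic Objects [in Russian], Nauka, Moscow (1981).
9. V. F. Sokolov, "Adaptive suboptimal control of a linear system with bounded disturbances," Syst. Control Lett., **6** (1985).
10. V. F. Sokolov, "Adaptive $\ell_1$ robust control for SISO system," Syst. Control Lett., **42** (2001).
11. B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," Syst. Control Lett., **6** (1985).
12. H.-F. Chen and L. Guo, Identification and Stochastic Adaptive Control, Birkhäuser, Boston (1991).
13. E. Hazan, S. Kakade, and K. Singh, "The nonstochastic control problem," in: Algorithmic Learning Theory (2020).
14. M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," arXiv:2006.05910 (2020).
15. X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in: Conference on Learning Theory (2021).
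16. A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814 (2020).
17. D. Ho, "Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651 (2026).
18. C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," in: International Conference on Machine Learning (2025).
19. R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," Ann. Math. Statist., **35**, No. 1 (1964).
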